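# Full Invitation in Crowdsourcing Contests on Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an invitation contest, a principal reaches a crowd only through invitations sent by the contestants themselves. Shi and Hao showed that, under their collective invitation mechanism, every agent invites some or all of her neighbors in equilibrium. Their experiments suggested that everyone invites all neighbors and that about one prize is paid. We study both questions in their model, with risk-neutral agents, i.i.d. abilities, a common contribution cost, and free invitations that do not change beliefs about abilities. We first show that their mechanism does not always induce full invitation: on some trees, withholding one invitation earns an agent almost the whole prize net of cost. We then give a randomized contest under which inviting all neighbors is strictly optimal on every network. Its thresholds have a closed form, and its rules use neither the ability distribution nor the cost. Its expected payment can be made arbitrarily close to at most one prize when each agent can cut off only a sufficiently small fraction of the crowd. Finally, we consider contests that preserve the participation guarantee of winner-take-all without using the cost. For every network, we determine the infimum of the expected budget with which such a contest sustains full invitation at all costs. The contest that approaches this budget uses rare large prizes.

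## 1 Introduction

### 1.1 Background

A crowdsourcing contest offers a prize for the best solution to a task. The best solution improves with the size of the crowd, but a principal usually knows only a few people. Everyone else must hear of the task from a friend, and that friend is a competitor.

Shi and Hao [1] modeled this conflict as a Bayesian game on a graph. In their *collective invitation mechanism* (CIM), an agent is never compared with people who could only have joined through her. Their main result is that every agent invites *some or all* of her neighbors in equilibrium, with contribution thresholds computable in time $O(n^3)$ [1, Theorems 2–4].

### 1.2 Challenges

This result leaves two questions open. The first is whether the whole crowd is reached. From experiments, Shi and Hao suggest that inviting all neighbors should be an equilibrium of CIM [1, Section 6.2]. The difficulty is that an invitation changes the thresholds of the inviter's competitors, even though it does not change who they are.

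The second question is the budget. CIM may pay several prizes, and the evidence that it rarely does so is experimental. No bound was given on what full invitation must cost.

### 1.3 Our Contribution

Let $M$ be the prize, $c<M$ the contribution cost, and $n$ the number of agents. Write $H_k=1+\frac12+\dots+\frac1k$, with $H_0=0$. The following results hold in the model of [1], which Section 2 recalls.

1. **CIM can fail to induce full invitation** (Theorem 1). On trees, the gain from withholding one invitation can approach $M-c$, the largest utility available in CIM.

2. **A new contest induces full invitation on every network** (Theorem 2, the main result). Like CIM, it uses only the invitation graph and the ranking of the submissions, and each prize equals $M$. It also uses a public lottery and bounties of arbitrarily small total $\epsilon$. Its thresholds are explicit and take near-linear time to compute. For a parameter $\delta\in(0,1)$, its expected payment is at most $M(1+H_h)/(1-\delta)^3+\epsilon$. Here $h$ counts the agents who can each cut off more than $\delta^2n/2$ others.

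3. **The optimal budget has an exact formula** (Theorems 3 and 4). Let $n_i$ be the number of agents who register when $i$ invites nobody and all others invite everyone. Among *robust* contests (Definition 2, which covers CIM), the infimum of the expected budget that sustains full invitation for all $c$ is $M\sum_i1/n_i$. The upper bound uses rare large prizes. The lower bound also shows that the factor $1+H_h$ above is best possible for robust contests, for each $h$.

Thus "some or all" can be strengthened to "all" with a proved budget, but the mechanism has to change. We do not claim that the new contests are cheaper than CIM, or elicit better solutions, on every network.

### 1.4 Related Works

Contests in which an agent only decides whether to submit a solution of fixed quality were studied by Ghosh and Kleinberg [2]. The closest work is [1], from which we take the model and the leading relation. We know of no later work that settles its two questions. Shen, Feng and Lopes [3] study referral rewards in a different multi-winner contest model.

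Several of our tools have precedents. Protecting an agent from those who depend on her goes back to diffusion auctions [4]. Priority by distance from the principal appears in [5], [6]. Our lottery is inspired by the consensus estimates of Goldberg and Hartline [7], which turn different lower bounds on a number into a common one. We need agreement among enough agents in *every* outcome, and obtain it with systematic sampling [8]. Rare audits with scaled stakes are a classical device [9], and spot checks are also used in crowdsourcing [10].

## 2 Invitation Contest Model

### 2.1 Bayesian Game for Invitation Contest

A connected social network $\mathcal G$ contains a principal $p$ and finitely many risk-neutral agents. Abilities $q_i$ are private, independent of the network, and i.i.d. with a continuous, strictly increasing distribution function $F$. We work with the quantiles $x_i=F(q_i)$, which are uniform on $[0,1]$. Contributing costs $c\in(0,M)$ and inviting is free. Put $\gamma=c/M$. A contest has three phases.

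1. **Registration phase.** The principal invites her neighbors. Each agent $i$ chooses a subset $e_i$ of her neighbor set $E_i$, whom she invites if she is reached. The invitations form a directed *invitation graph* $\mathcal H$ on $p$ and the set $U$ of reached, or *registered*, agents. Let $n=|U|$.
2. **Competition phase.** The principal publishes $\mathcal H$, possibly with the outcome of a lottery that depends on $\mathcal H$. Registered agents simultaneously decide whether to contribute.
3. **Award phase.** The principal makes nonnegative payments.

A contributor $i$ *beats* $j$ if $j$ does not contribute or $x_j<x_i$.

### 2.2 Equilibrium Concept

We study profiles in which invitations do not depend on abilities. As in [1], the competition phase is therefore played with the prior beliefs about abilities, also after a deviation. A *continuation* selects a Bayesian Nash equilibrium (BNE) of that phase for every possible publication.

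**Definition 1 (Full invitation).** A contest *induces full invitation* if $e_i=E_i$ is the unique best invitation set of every registered agent $i$. This must hold for every network, every continuation, every ability of $i$, and all fixed invitation sets of the other agents.

In such a contest, inviting all neighbors and then following any continuation is a BNE of the whole game. Agents need no knowledge of the network when they invite.

**Definition 2 (Robust contest).** A contest is *robust* if its rules do not depend on $c$ and the following holds for every $c\in(0,M)$. After every publication, and against all contribution strategies of the others, contributing is a best response for an agent with $Mx_i^{n-1}>c$.

Winner-take-all is robust, since a contributor wins at least when she is the ablest registered agent. CIM is robust for the same reason. If all agents with $Mx_i^{n-1}>c$ contribute, the ablest agent contributes with probability at least $1-\gamma$. For $n\ge2$, the probability is at least $1-\gamma^{n/(n-1)}$.

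### 2.3 Invitation Graph and Ranking Tree

Agent $i$ *leads* $j\ne i$ if every directed path from $p$ to $j$ in $\mathcal H$ contains $i$. This is the ancestor relation of the dominator tree, called the ranking tree in [1]. Let $D_i$ be the set of agents led by $i$, and put
$$P_i=U\setminus(D_i\cup\{i\}),\qquad n_i=|P_i|+1=n-|D_i|.$$
Order $U$ by distance from $p$, breaking ties by fixed identities. Let $o_i\in\{1,\dots,n\}$ be the position of $i$.

**Lemma 1.** Fix the invitation sets of all agents except a registered agent $i$. Let $e_i'\subseteq e_i$ produce the graphs $\mathcal H'\subseteq\mathcal H$, with primes marking quantities in $\mathcal H'$.

(a) The set $P_i$, the leaders of $i$, and the agents preceding $i$ are the same in both graphs.

(b) $o_i\le n_i$.

(c) If $j$ precedes $i$ and does not lead $i$, then $D_j\subseteq D_j'$.

*Proof.* (a) The set $P_i$ is determined by paths avoiding $i$. The leaders are determined by simple paths ending at $i$. The predecessors are determined by paths no longer than the distance from $p$ to $i$. None of these paths uses an arc leaving $i$.

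(b) Every agent led by $i$ is farther from $p$ than $i$ is.

(c) Let $v\in D_j$. Take a simple path from $p$ to $v$ in $\mathcal H$, and let $Q$ be its part from $j$ to $v$. Some path to $i$ avoids $j$. If $Q$ contained $i$, that path followed by the rest of $Q$ would reach $v$ without $j$, which is impossible. So $Q$ avoids $i$. By (a), $j$ is registered in $\mathcal H'$, and hence so is $v$. Since $\mathcal H'\subseteq\mathcal H$, agent $j$ still leads $v$. ∎

## 3 Collective Invitation Mechanism

CIM pays $M$ to each contributor $i$ who beats everyone in $P_i$. This section shows that it can reward withholding an invitation.

### 3.1 Thresholds in Equilibrium

Suppose each agent $j$ contributes above the quantile
$$r_j=\gamma^{(1+v_j)/(n-1)},\qquad v_j\in[0,\infty].$$
A contributor $j$ with quantile $x$ then wins with probability $W_j(x)=\prod_{k\in P_j}\max\{x,r_k\}$. Since $n-1=|P_j|+|D_j|$, the indifference condition $W_j(r_j)=\gamma$ becomes
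$$\sum_{k\in P_j}\min\{v_j,v_k\}=|D_j|.\tag{1}$$
An agent who leads nobody satisfies (1) with $v_j=0$.

**Lemma 2.** Let $i$ be a neighbor of $p$ and put $v_i=\infty$. Suppose finite values $v_j\geq0$ satisfy (1) for all $j\ne i$, and that $S=\sum_{k\in P_i}v_k<|D_i|$. Then these thresholds form the unique BNE of the competition phase, up to null sets. Moreover,
$$W_i(x)\ge\gamma^{\omega},\qquad \omega=\frac{|P_i|+S}{|P_i|+|D_i|},\tag{2}$$
with equality when $x\le r_k$ for all $k\in P_i$.

*Proof.* Formula (2) follows by multiplying the thresholds in $P_i$. As $\omega<1$, agent $i$ strictly prefers to contribute. For $j\ne i$ we have $i\in P_j$, so $W_j$ is strictly increasing, and it equals $\gamma$ at $r_j$. The profile is therefore a BNE.

Take any other BNE. Let $x^*$ be the infimum of those $x$ for which the two profiles agree almost everywhere on $[x,1]$, and suppose $x^*>0$. Winning probabilities are continuous, and at $x^*$ they agree in the two profiles. Every agent with $W_j(x^*)\ne\gamma$ therefore acts alike in both just below $x^*$. In particular, $i$ contributes there. Hence every agent with $W_j(x^*)=\gamma$ has winning probability less than $\gamma$ below $x^*$, and abstains in both profiles. This contradicts the choice of $x^*$. ∎

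### 3.2 Profitable Withholding

A *broom* of length $a$ is a path of $a$ agents with leaves attached to its last agent. The first agent is its *head*. Our trees contain three brooms $B_1,B_2,B_3$. The principal is adjacent to $i$ and to the head of $B_3$. Agent $i$ is also adjacent to the heads of $B_1$ and $B_2$, and to some extra leaves. Thus $P_i=B_3$.

Inviting $B_1$ discourages the agents of $B_2$. It can discourage them so much that $i$'s competitors in $B_3$ become more active.

**Example 1.** Let the brooms have lengths $1,3,1$ and $5,9,17$ leaves. Add extra leaves until $n=2000$. List the five path agents broom by broom, with heads last. With full invitation, (1) is solved by $1;\,2,3,5;\,6$, so $\omega=24/1999$. If $i$ omits $B_1$, the solution is $\frac94,\frac{10}3,\frac{11}2;\,\frac{71}{12}$, so $\omega'=287/(12\cdot1993)$. Since $288\cdot1993>287\cdot1999$, we have $\omega'<\omega$. By Lemma 2, withholding is strictly better whenever $x_i\le\gamma^{7/1999}$.

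Longer brooms make the gain nearly as large as possible.

**Theorem 1 (Withholding under CIM).** For all $0<c<M$ and $\eta\in(0,1)$, there are a tree and an agent $i$ with the following property. When all other agents invite all their neighbors, withholding one invitation raises $i$'s expected utility by at least $M-c-\eta$, for every $x_i\le1-\eta$. In both cases the competition phase has a unique BNE, up to null sets.

*Proof.* Fix $R\ge3$. Choose $b$ and then $a$ so that
$$\beta=H_b\ge R,\qquad \alpha=H_{a+b}-H_b\ge R.$$
Put $s=H_{2(a+b)}-H_{a+b}\in[\frac12,1)$ and $w=3+s(\alpha-1)$. Give the brooms lengths $a+b,\ a,\ b$ and $T,\ 3T,\ \lceil(3\alpha+3)T\rceil$ leaves. All asymptotics below are for $T\to\infty$.

*Full invitation.* Set $v_i=\infty$ and $v=0$ on leaves. Let $S_\ell$ be the sum of the values in $B_\ell$. For the $t$-th path agent $j$ of a broom, counted from its head, define successively
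$$v_j=\begin{cases}
\dfrac{|D_j|}{a+b+t}=\dfrac{T}{a+b+t}+O(1),& j\in B_1,\\[2ex]
\dfrac{|D_j|-S_1}{b+t}=\dfrac{(3-s)T}{b+t}+O(1),& j\in B_2,\\[2ex]
\dfrac{|D_j|-S_1-S_2}{t}=\dfrac{wT}{t}+O(1),& j\in B_3.
\end{cases}$$
Up to $O(1)$, the sums are $S_1=sT$, $S_2=\alpha(3-s)T$ and $S_3=\beta wT$.

For large $T$ the values increase toward the head of each broom. They also increase from one broom to the next, because
$$\frac1{a+b+1}<\frac{3-s}{a+b},\qquad \frac{3-s}{b+1}<\frac wb.$$
Each denominator in the definition of $v_j$ therefore counts the members of $P_j$ with a larger value. The subtracted sums account for the remaining members. So (1) holds.

The values do not depend on the number of extra leaves. Choose that number so that $|D_i|=\lfloor S_3\rfloor+1$. This is possible because $|B_1|+|B_2|=4T+O(1)$ and $\beta w>4$. Lemma 2 applies, and $\omega\to1$.

Since $n-1>S_3$, all thresholds in $P_i$ are at least $\gamma^{1/\beta+o(1)}\ge\gamma^{2/R}$. For $x_i\le\gamma^{2/R}$, the utility of $i$ is therefore $M\gamma^\omega-c=o(1)$.

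*Withholding.* Now let $i$ omit the head of $B_1$. The same formulas with $S_1=0$ give values $3T/(b+t)+O(1)$ on $B_2$ and $3T/t+O(1)$ on $B_3$. They are ordered as before, so they solve (1). Moreover,
$$S_3'=3\beta T+O(1)<(\beta w-1)T+O(1)=|D_i'|,$$
because $\beta(w-3)\ge3$. Lemma 2 applies again. As $w\ge\alpha/2$,
$$\omega'=\frac{3\alpha+3+3\beta}{3\alpha+2+\beta w}+o(1)\le\frac{18}{R}+o(1).$$
Every type of $i$ now obtains at least $M\gamma^{\omega'}-c$. Taking $R$ large and then $T$ large proves the theorem. ∎

This is consistent with [1, Theorem 2], whose proof compares inviting with inviting nobody.

## 4 Leveled Invitation Mechanism

Under CIM, an agent benefits when abler competitors stay out, and she can influence how often they do. The *leveled invitation mechanism* (LIM) removes this influence by comparing her only with agents whose thresholds are no higher than hers.

### 4.1 Contest Mechanism Characterization

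Each agent receives a *level* $k_i\in\{1,\dots,n\}$ and has $k_i-1$ *rivals*.

**Definition 3 (Admissible levels).** Levels are *admissible* if, for every $i$, at least $k_i$ agents have level at most $k_i$.

Given admissible levels, list the agents by increasing level. Place the agents of the lowest level $\kappa$ on a circle, and give each the next $\kappa-1$ agents on the circle as rivals. Every other agent $i$ has as rivals the first $k_i-1$ agents on the list other than herself. By admissibility, no rival of $i$ has a higher level than $i$.

The choice $k_i=o_i$ is admissible and does not depend on $i$'s invitations. However, it pays order $\log n$ prizes even on a star. To pay about one prize, almost all agents must share a level close to $n$, although many of them can change $n$. The following lottery achieves this.

Fix $\delta\in(0,1)$ and $\epsilon>0$, and put $\theta=\delta^2/2$. Call $i$ *heavy* if $|D_i|>\theta n$, and *light* otherwise. For heavy $i$, let $\rho_i$ be her position among the heavy agents in the distance order. Let $n_*$ be the least $n_i$ of a light agent. A light agent exists because some agent leads nobody.

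1. **Registration phase.** Agents register and invite.
2. **Competition phase.** The principal draws $V_0$ and $V$ independently and uniformly from $(0,1)$. She puts $Z=(1-\delta)V_0^\delta$ and $V_i=(V+o_i/n)\bmod1$. She then sets $k_i=\lceil X_i\rceil$, where
$$X_i=\begin{cases}
Z\rho_i,& i\text{ heavy},\\
Zn_*,& i\text{ light and }V_i^\delta n_i\le n_*,\\
(1-\delta)V_i^\delta n_i,&\text{otherwise}.
\end{cases}\tag{3}$$
She publishes $\mathcal H$, the levels and the list. Agents then decide whether to contribute.
3. **Award phase.** Each contributor who beats all her rivals receives $M$. Each registered agent also receives the bounty
$$\frac{\epsilon}{o_i(o_i+1)}\cdot\frac{|e_i|}{|e_i|+1}.\tag{4}$$

The bounties sum to less than $\epsilon$. They serve only to make the incentive to invite strict.

Define the *base* of $i$ as $b_i=\rho_i$ if $i$ is heavy, and $b_i=n_i$ if $i$ is light. Since $\rho_i\le o_i\le n_i$, we always have $k_i\le b_i\le n_i$.

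**Lemma 3.** The levels are admissible in every outcome of the lottery. Moreover, $X_i$ has the same distribution as $Zb_i$.

*Proof.* The distribution claim is immediate for heavy agents. Let $i$ be light. For $0\le t\le(1-\delta)n_*$, independence gives
$$\Pr(X_i\le t)=\Big(\frac{n_*}{n_i}\Big)^{1/\delta}\Big(\frac{t}{(1-\delta)n_*}\Big)^{1/\delta}=\Pr(Zn_i\le t).$$
For larger $t$, the event $X_i\le t$ is the event $(1-\delta)V_i^\delta n_i\le t$. It also has probability $\Pr(Zn_i\le t)$.

For admissibility, first let $i$ be heavy. The first $\rho_i$ heavy agents have level at most $k_i$, and $k_i\le\rho_i$.

Now let $i$ be light, so that $Zn_*\le X_i\le(1-\delta)n$. Call $j$ *low* if $X_j\le Zn_*$. It suffices to find at least $(1-\delta)n$ low agents, because their number is an integer. Every heavy $j$ is low, since $\rho_j\le n_j<(1-\theta)n\le n_*$.

If $n_*=n$, every light agent is low too. Otherwise some light agent leads someone, so $\theta n\ge1$. For light $j$, Bernoulli's inequality gives
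$$(n_*/n_j)^{1/\delta}\ge(1-\theta)^{1/\delta}\ge1-\delta/2.$$
Thus every agent with $V_j\le1-\delta/2$ is low. The $n$ points $V_j$ are equally spaced modulo one, so there are at least $(1-\delta/2)n-1$ such agents. This is at least $(1-\delta)n$, because $\delta n/2\ge\theta n\ge1$. ∎

### 4.2 Strategy and Utility

Put $r(1)=0$ and $r(k)=\gamma^{1/(k-1)}$ for $k\ge2$. Define
$$\varphi_k(x)=\max\{Mx^{k-1}-c,\,0\}.$$
The threshold $r(k)$ is strictly increasing in $k$, and $\varphi_k(x)$ is nonincreasing in $k$.

**Lemma 4.** Fix any admissible levels and ignore the bounties.

(a) Contributing is strictly dominant for $i$ when $x_i>r(k_i)$, and the thresholds $r(k_i)$ form a BNE.

(b) In every BNE, the expected utility of $i$ is $\varphi_{k_i}(x_i)$.

(c) In every BNE, the expected total of the prizes is at most $M\sum_i1/k_i$.

*Proof.* Let $\sigma_j(y)$ be the probability that type $y$ of agent $j$ contributes. A contributor $i$ wins with probability
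$$W_i(x)=\prod_{j\text{ rival of }i}\Big(1-\int_x^1\sigma_j(y)\,dy\Big)\ge x^{k_i-1}.$$
This gives dominance. Suppose now that every agent contributes above her threshold. No rival of $i$ has a higher threshold than $i$, so $W_i(x)=x^{k_i-1}$ for $x\ge r(k_i)$. By monotonicity, $W_i(x)\le\gamma$ for $x<r(k_i)$. This proves (a) and (b).

For (c), the types of $i$ above her threshold receive in expectation
$$M\int_{r(k_i)}^1x^{k_i-1}dx=\frac{M-c\,r(k_i)}{k_i}.\tag{5}$$
A type below the threshold contributes only if she is indifferent, and then her expected prize is $c$. Indifference cannot occur above the lowest level $\kappa$. Indeed, such an agent has a rival of level $\kappa$, which makes $W_i(x)<\gamma$ for $x<r(k_i)$.

Let $N\ge\kappa$ agents have level $\kappa$, and for each put $A_i=\{x<r(\kappa):\sigma_i(x)>0\}$. If $j$ is a rival of $i$, then $A_i\cap A_j$ is null. Otherwise, a positive measure of types $x\in A_i$ would have a positive measure of $A_j$ above them, and hence $W_i(x)<\gamma$.

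So for almost every $x$, the agents with $x\in A_i$ are at least $\kappa$ apart on the circle. There are at most $N/\kappa$ of them. Types below the threshold therefore receive at most $c\,r(\kappa)N/\kappa$ in total. This is covered by the negative terms in (5). ∎

### 4.3 Invitation in Equilibrium

By Lemmas 3 and 4, an agent's utility from the prizes depends on the graph only through her base.

**Lemma 5.** Enlarging $e_i$ never increases $b_i$.

*Proof.* Use the notation of Lemma 1, so that $n_i'=n_i$ and $n'\le n$. If $i$ is light in $\mathcal H'$, then $b_i\le n_i=b_i'$.

Suppose $i$ is heavy in $\mathcal H'$. Then $n_i<(1-\theta)n'\le(1-\theta)n$, so she is heavy in $\mathcal H$. Her predecessors are the same in both graphs. Let $j$ be a predecessor who is heavy in $\mathcal H$. If $j$ leads $i$, then $D_j'\supseteq D_i'$. If not, Lemma 1(c) gives $|D_j'|\ge|D_j|>\theta n'$. In both cases $j$ is heavy in $\mathcal H'$. Hence $\rho_i\le\rho_i'$. ∎

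**Theorem 2 (Full invitation).** For every $F$ and every $c\in(0,M)$, LIM is robust and induces full invitation. In particular, on every network it is a BNE for each agent to invite all her neighbors and to contribute when $F(q_i)>r(k_i)$. Under full invitation and any continuation:

(i) The ablest agent of the entire network contributes with probability at least $1-c/M$.

(ii) If $h$ agents are heavy, the expected total payment is at most
$$\frac{M(1+H_h)}{(1-\delta)^3}+\epsilon.$$

*Proof.* By Lemmas 3 and 4(b), the expected utility of $i$ before the lottery is
$$\mathbb E\big[\varphi_{\lceil Zb_i\rceil}(x_i)\big]$$
plus her bounty. The law of $Z$ does not depend on the graph. By Lemma 5, the displayed term cannot fall when $e_i$ grows. The bounty (4) strictly rises, because $o_i$ is unchanged. So $E_i$ is the unique best invitation set.

Robustness and (i) follow from Lemma 4(a), since $k_i\le n$.

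For (ii), we have $\mathbb E[1/k_i]\le\mathbb E[1/Z]/b_i$ and $\mathbb E[1/Z]=(1-\delta)^{-2}$. The heavy agents contribute $H_h$ to $\sum_i1/b_i$. The light agents contribute at most $1/(1-\theta)\le1/(1-\delta)$. Lemma 4(c) completes the proof. ∎

### 4.4 Equilibrium Computation

Let $\mathcal H$ have $m$ arcs and $n\ge2$ agents. Its dominator tree can be computed in $O(m\log n)$ time [11]. One traversal of that tree gives all $|D_i|$. Breadth-first search and sorting give $o_i$ and $\rho_i$, and (3) gives the levels. All thresholds $r(k_i)$ are therefore obtained in $O(m\log n)$ operations, counting a real power as one operation.

## 5 Optimal Budget

For a network $\mathcal G$, compute $n_i$ under full invitation and define
$$\Lambda(\mathcal G)=\sum_i\frac1{n_i}.$$
Since $o_i\le n_i\le n$, we have $1\le\Lambda(\mathcal G)\le H_n$. A star centered at $p$ and a path starting at $p$ attain the two extremes.

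### 5.1 A Lower Bound

**Theorem 3 (Cost of full invitation).** Suppose a robust contest has a BNE on $\mathcal G$ in which all types invite all neighbors. Then its expected total payment in that BNE is at least
$$(1-\gamma+\gamma\ln\gamma)\,M\Lambda(\mathcal G).$$

*Proof.* If $i$ invites nobody, exactly $n_i$ agents register. Fix the ensuing publication, the strategies of the others, and a type $x$ of $i$. The additional expected payment that she obtains by contributing does not depend on the cost. By robustness it is at least every cost below $Mx^{n_i-1}$, and hence at least $Mx^{n_i-1}$. Payments are nonnegative, so this deviation guarantees her $\varphi_{n_i}(x)$.

Her expected equilibrium payment is at least her expected utility, which is at least $\int_0^1\varphi_{n_i}(x)\,dx$. Substitute $y=x^{n_i}$ and use $x^{n_i-1}\ge y$:
$$\int_0^1\varphi_{n_i}(x)\,dx\ge\frac M{n_i}\int_\gamma^1\Big(1-\frac\gamma y\Big)dy=\frac M{n_i}(1-\gamma+\gamma\ln\gamma).$$
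Summing over $i$ proves the claim. ∎

The factor in parentheses tends to $1$ as $c\to0$. So no robust contest with full invitation can promise an expected payment below a fixed amount less than $M\Lambda(\mathcal G)$ for all costs.

Now attach to $p$ a broom of length $h$ with many leaves, or a star if $h=0$. Exactly $h$ agents are heavy, and $\Lambda=H_h+(n-h)/n\to1+H_h$. The factor $1+H_h$ in Theorem 2 is therefore best possible for each $h$.

### 5.2 A Matching Mechanism

If prizes may exceed $M$, the bound $M\Lambda(\mathcal G)$ can be approached on all networks at once. Put $t_k=\delta/(k(k+1))$. The *audited invitation mechanism* (AIM) announces one of two contests after registration.

1. With probability $1-t_n$, the best contributor receives $M$.
2. With probability $t_n$, there is an *audit*. Every contributor receives $M$. A contributor $i$ who beats everyone in $P_i$, but not everyone in $U\setminus\{i\}$, receives a further $M/t_n$.

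In both cases, agent $i$ also receives $M(t_{n_i}-t_n)\ge0$ and the bounty (4).

**Theorem 4 (Optimal budget).** For every $F$ and every $c\in(0,M)$, AIM is robust and induces full invitation. Under full invitation on any network and any continuation, its expected total payment is at most $M(\Lambda(\mathcal G)+\delta)+\epsilon$.

*Proof.* The first contest is covered by Lemma 4, with all levels equal to $n$. In an audit, contributing is strictly dominant. So AIM is robust.

In an audit, type $x$ of agent $i$ earns the further prize with probability $x^{n_i-1}-x^{n-1}$. Apart from (4), her expected utility is
$$\begin{aligned}
&(1-t_n)\varphi_n(x)+t_n(M-c)+M(x^{n_i-1}-x^{n-1})+M(t_{n_i}-t_n)\\
&\qquad=Mx^{n_i-1}+Mt_{n_i}-\min\{c,Mx^{n-1}\}-t_n\max\{c,Mx^{n-1}\}.
\end{aligned}$$
Enlarging $e_i$ leaves $n_i$ fixed and does not decrease $n$. Both subtracted terms are nonincreasing in $n$, and the bounty makes the preference strict.

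The first contest costs at most $M$. The further prizes cost $M\sum_i(1/n_i-1/n)=M(\Lambda-1)$ in expectation. The flat audit payments and the terms $M(t_{n_i}-t_n)$ together cost
$$M\sum_it_{n_i}\le M\sum_it_{o_i}<\delta M.$$
Adding the bounties gives the bound. ∎

By Theorems 3 and 4, $M\Lambda(\mathcal G)$ is the infimum of the expected budgets with which a robust contest sustains full invitation on $\mathcal G$ for all costs.

### 5.3 The Role of Robustness

The lower bound fails if we only ask that some good equilibrium exist.

**Proposition 1.** For every $\delta\in(0,1)$, there is a contest, independent of $F$ and $c$, that never pays more than $(1+\delta)M$. On every network with $n\ge2$ agents, it has a BNE in which everyone invites all neighbors and contributes above $r(n)$.

*Proof.* Let $\lambda_k=\delta2^{-k-1}$. If only one agent registers, no prize is offered. Otherwise a sole contributor receives $M$, and the best of several contributors receives $\lambda_nM$. Agent $i$ also receives $M\sum_{k=n_i}^{n-1}\lambda_k$. By Lemma 1(b), at most $k$ agents have $n_i\le k$. These extra payments therefore total at most $M\sum_kk\lambda_k=\delta M$.

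If the others use the threshold $r(n)$, the net gain from contributing is $\lambda_n\varphi_n(x)\in[0,\lambda_nM]$. So this threshold is a best response. If withholding invitations reduces the crowd to $n'<n$, the agent earns at most $\lambda_{n'}M$ in the competition phase. She loses at least that much in extra payments. If the crowd does not shrink, her utility is unchanged. ∎

This contest is fragile. When $\lambda_nM<c$, it has another equilibrium in which one arbitrary agent always contributes and everyone else abstains. The quality and budget guarantees of LIM and AIM hold in every continuation.

## 6 Conclusions

Shielding an agent from the people she leads does not suffice for full invitation, because her invitations still move her competitors' thresholds. Comparing her only with agents whose thresholds are no higher removes this effect. In the model of [1], this gives full invitation on every network, with explicit thresholds and a bound on the expected budget. For robust contests with unrestricted prize sizes, the optimal expected budget over all costs is $M\Lambda(\mathcal G)$. The exact optimum for each network when no prize may exceed $M$ remains open, as do the cases of costly invitations and unequal contribution costs.
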